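# Optimal Nonparametric Confidence Intervals from Source Data with an Arbitrary Mean and a Shared Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a source sample with an unrelated mean function can shorten honest confidence intervals for a target mean function. The two means are arbitrary members of a known Hölder ball of order $\beta>d/2$. The samples share an unknown covariate distribution and an unknown conditional error law, and the source size $N$ exceeds the target size $n_0$ by at least a $\log\log$ factor. We construct a multiplier bootstrap interval with finite-sample coverage over this model. At interior points of the model with errors independent of the covariates, an honest interval can beat the target-only rate if and only if the error law has infinite Fisher information, and ours then does. For bounded independent errors whose squared Hellinger distance from their shift by $t$ is of order $t^\gamma$, $0<\gamma\le2$, the minimax length is of order

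$$\max\Big\{n^{-\frac{\beta}{2\beta+d}},\ n_0^{-\frac{\beta}{\gamma\beta+d}},\ \big(n_0\,n^{\frac{2-\gamma}{1+\gamma}}\big)^{-\frac{\beta}{2\beta+d}}\Big\},\qquad n=n_0+N.$$

Our interval attains it without knowing $\gamma$. This gives a necessary and sufficient relationship between the sample sizes for reaching the pooled rate. The third term is the cost of learning the error law. It is absent when the irregularity comes from a smooth support boundary, even under heteroscedasticity. The upper bounds also hold for global $L_2$ regions.

**Keywords:** data integration, honest inference, multiplier bootstrap, irregular errors, Hellinger distance.

## 1. Introduction

A small study is often accompanied by a much larger one that measures the same variables under different conditions. Transfer learning exploits the larger study when the two mean functions are close in a suitable sense (Cai and Pu, 2024). Such closeness is hard to verify. Shang, Sang and Jin (2025) therefore posed a bolder problem: can a source with an *arbitrary* mean give valid inference at the pooled rate $n^{-\beta/(2\beta+d)}$, provided that $n_0$ and $N$ are suitably related? They proposed to estimate the difference of the means, calibrate the source by it, and bootstrap the combined data.

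Under their moment assumptions alone, the pooled rate cannot hold uniformly (Remark 1). Other results are also negative. When the discrepancy between the populations is unrestricted, honest intervals cannot improve on the target-only rate in regular models (Chen et al., 2025; Meng and Li, 2026). Meng and Li obtain this from a quadratic bound on the Kullback–Leibler divergence.

We show that the problem nevertheless has a positive answer. We work in the model where calibration is exact: once the difference $\delta_*$ of the means is subtracted, a target observation is distributed as a source observation. A randomized experiment with a small treated arm and an additive, covariate-dependent effect is an example.

The mechanism is as follows. The source determines its own mean at the pooled rate. The function $\delta_*$ is a shift between two distributions, so it can be found by aligning their sharp features, which may be much more accurate than averaging. The target sample alone can locate such features, but it cannot certify where the mean lies relative to them. The source supplies that information.

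The contributions are threefold. First, we give one bootstrap procedure that is valid in finite samples throughout the model and uses no knowledge of the error law. Second, for independent errors, we show that infinite Fisher information is exactly the condition for a gain in rate. Under boundedness and a scaling condition, we also find the optimal length at each individual error law. Third, we find the minimax length over error laws of a given Hellinger order, including a regime in which not knowing the law has a polynomial cost. The rates contain no logarithmic factors.

Several ingredients have a long history. Efficient estimation of a scalar two-sample shift under finite Fisher information is classical (Beran, 1974; see Saha, Das and Laha, 2023). Hellinger rates for irregular models go back to Le Cam (1973) and Ibragimov and Has'minskii (1981). Rates of the form $n_0^{-\beta/(\gamma\beta+d)}$ are known for estimating a support boundary (Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014) and for regression with irregular independent errors (Baraud, Birgé and Sart, 2017). Compton and Valiant (2025) show that the Hellinger rate for one-sample location is nearly attainable adaptively for some symmetric classes and not for others. Compton and Schramm (2026) study linear regression. Young, Shah and Samworth (2026) improve local polynomial estimation by adapting to the conditional error law. These works do not treat honest inference for a mean function from an unrelated source.

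Our interval inverts a randomization test, as in Lehmann (1963) and the multiscale sign tests of Dümbgen and Johns (2004). The two-point arguments follow Low (1997). The idea of hiding information in random fine structure of the density appears in Compton and Valiant (2025).

Section 2 describes the procedure and Section 3 the assumptions. Section 4 contains the results and examples, Section 5 concludes, and Section 6 gives the proofs.

## 2. Inference for the target mean under data integration

We observe independent i.i.d. samples of sizes $n_0$ (target, $m=0$) and $N\ge 8n_0$ (source, $m=1$) from

$$Y^{(m)}=f_m(X^{(m)})+e^{(m)},\qquad X^{(m)}\in\mathcal X=[0,1]^d .$$

Put $\delta_*=f_0-f_1$, $n=n_0+N$ and $r_k=k^{-\beta/(2\beta+d)}$. Let $\underline\beta=\lceil\beta\rceil-1$. The Hölder ball $\Sigma(L)$ consists of the functions whose derivatives of orders $0,\dots,\underline\beta$ are bounded by $L$ and whose derivatives of order $\underline\beta$ are $(\beta-\underline\beta)$-Hölder with constant $L$. Polynomials always have degree at most $\underline\beta$.

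Fix $\alpha\in(0,1/4]$ and a probability measure $\mu$ on $\mathcal X$, with $L_2$ seminorm $\|\cdot\|_\mu$. A point mass gives local inference, and Lebesgue measure gives global inference.

A *level-$j$ cube* is a cell of the dyadic partition of side $2^{-j}$, and $W_j(x)$ is the one containing $x$. Write $\|f\|_W=\sup_W|f|$, $[y]_c=\max\{-c,\min(y,c)\}$ and $0/0=0$, and set

$$u_j=A2^{-j\beta},\qquad k_j=n_02^{-jd},\qquad J_n=\lfloor(\log_2n)/(2\beta+d)\rfloor .$$

The constants $A,A_1,\nu$ used in this section are specified in Section 6.1. They depend only on $\alpha,\beta,d,L$ and the density bound $b$ of Assumption 2.

Split the source into training sets $\mathcal D_1,\mathcal D_2$ of size $\lfloor N/4\rfloor$ and $2R+1$ blocks of size $n_0$, where $R=\lfloor N/(8n_0)\rfloor$.

### 2.1. A multiplier bootstrap test of calibration

A *probe* is a function $\psi(x,y)$. A *plan* is a list of probes $\Psi=(\psi_1,\dots,\psi_J)$. Given two samples $(X_i,Y_i)$ and $(X_i',Y_i')$ of size $n_0$, a candidate difference $\delta$ and a cube $B$, define

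$$D_i=1_B(X_i)\,\psi_j\big(X_i,Y_i-\delta(X_i)\big)-1_B(X_i')\,\psi_j(X_i',Y_i'),\qquad S_{j,B}(\delta)=\frac{\sum_iD_i}{(\sum_iD_i^2)^{1/2}} .$$

Let

$$T_x(\delta)=\sum_{j=1}^J2^{j-J-1-\nu d}\sum_{B\subset W_j(x)}\exp\{S_{j,B}(\delta)^2/4\},\qquad T(\delta)=\int T_x(\delta)\,d\mu(x),$$

where $B$ runs over cubes of level $j+\nu$. The bootstrap statistic $T^\omega(\delta)$ replaces every $D_i$ by $\omega_iD_i$, for independent random signs $\omega_1,\dots,\omega_{n_0}$. Let $\hat c(\delta)$ be its conditional $(1-\alpha/2)$-quantile.

### 2.2. Candidate plans

On each level-$j$ cube, fit a polynomial to $\mathcal D_1$ by least squares. Use a basis orthonormal for the uniform law on the cube, and divide the Gram matrix by $|\mathcal D_1|2^{-jd}$. Set the fit to zero unless all eigenvalues of this matrix lie in $[1/(2b),2b]$. Clip the result to $[-L,L]$ and call it $\tilde f_j$.

A candidate plan has a depth $0\le J\le J_n$ and a cutoff $0\le j_0\le J$. For $j\le j_0$ it uses the *clipped probe* $[y]_{L+A+2}$. For $j>j_0$ it uses one of the following families, with the same parameters at all levels. The parameters $K$ and $1/w$ range over the powers of two in $[1,n]$.

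**(a) Fixed probes.** Let $\phi_1,\phi_2,\dots$ be dense in $C_c^1(\mathbb R)$ for the norm $\|\phi\|_\infty+\|\phi'\|_\infty$. For some $i\le\log_2n$, take $\psi_j=\phi_i(y-\tilde f_j(x))$.

**(b) Histogram probes.** Let $\hat q$ be the histogram density, with bin width $w$, of the residuals $Y-\tilde f_{J_n}(X)$ in $\mathcal D_2$. Put $w_j=w\vee u_{j-1}$ and $s=Kw_j$. Take $\psi_j=\Phi(y-\tilde f_j(x))$, where

$$\phi(y)=\frac{\hat q(y-s)-\hat q(y)}{\hat q(y-s)+\hat q(y)},\qquad \Phi(y)=\frac1{sw_j}\int_0^s\!\!\int_0^{w_j}\phi(y+z+z')\,dz'\,dz .$$

**(c) Boundary probes.** On each level-$j$ cube, let $\hat F_j$ be a polynomial of largest integral among those lying on or below all points of $\mathcal D_2$ in the cube (zero if there is no maximizer). Take $\psi_j=\big[(y-\hat F_j(x))/(Ku_j)\big]_1-1$.

There are $O(\log^4n)$ candidate plans, with an absolute implied constant.

### 2.3. Local and global bootstrap inference

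The plan is chosen by trying the test on pairs of source blocks, where the true difference is known to be zero.

**Step 1.** For each candidate plan and each of $R$ disjoint pairs of blocks, compute

$$\varrho(\Psi)=\sup\{\|\Delta\|_\mu:\ \Delta\in\Sigma(4L),\ T(\Delta)\le3/\alpha\},\qquad\sup\emptyset=0 .$$

Let $\hat\Psi$ minimize the empirical $(1-\alpha/4)$-quantile of these $R$ values.

**Step 2.** Apply $\hat\Psi$ to the target sample and the unused block. Let $\mathcal A=\{\delta\in\Sigma(2L):T(\delta)\le\hat c(\delta)\}$.

**Step 3.** Report

$$\mathcal R_\alpha=\{f\in\Sigma(L):\ \|f-\tilde f_{J_n}-\delta\|_\mu\le A_1r_n\text{ for some }\delta\in\mathcal A\}.$$

When $\mu$ is the point mass at $x_0$, let $\mathrm{CI}_\alpha$ be the smallest closed interval containing $\{f(x_0):f\in\mathcal R_\alpha\}$. The suprema above are universally measurable, and probabilities refer to completed measures.

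## 3. Assumptions and a Hellinger framework

**Assumption 1** (Smoothness). $f_0,f_1\in\Sigma(L)$, with $\beta>d/2$.

**Assumption 2** (Shared errors). The pairs $(X^{(0)},e^{(0)})$ and $(X^{(1)},e^{(1)})$ have the law of a common pair $(X,e)$. The density of $X$ lies in $[1/b,b]$, $\mathbb E[e\mid X]=0$ and $\mathbb E[e^2\mid X]\le2$.

Let $\mathcal P$ be the set of distributions satisfying these two assumptions. The conditional error law may depend on $X$ in any way, and the variance bound only fixes the units. The *interior* $\mathcal P_\circ$ consists of those $P\in\mathcal P$ with $f_0,f_1\in\Sigma(L/2)$ and $\mathbb E[e^2\mid X]\le1$.

Fix $x_0\in(0,1)^d$. An interval $\mathcal C$ is *honest* if $P\{f_0(x_0)\in\mathcal C\}\ge1-\alpha$ for all $P\in\mathcal P$. With $|\mathcal C|$ denoting length, or $\|\cdot\|_\mu$-diameter for a region, put

$$\operatorname{len}(\mathcal C,P)=\inf\{t:P(|\mathcal C|>t)\le\alpha\},\qquad \operatorname{len}^*(P)=\inf_{\mathcal C\text{ honest}}\operatorname{len}(\mathcal C,P).$$

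The benchmark $\operatorname{len}^*(P)$ allows the interval to be tailored to $P$. Except for coverage, all results assume

$$n_0\ge16,\qquad N\ge C_0\,n_0\log\log n,\tag{3.1}$$

where $C_0\ge8$ is a sufficiently large constant depending only on $\alpha$.

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. When $e$ is independent of $X$ with law $Q$, define

$$\eta(t)=H^2\big(Q,\ \text{law of }e+t\big),\qquad I(Q)=\sup\Big\{\frac{(\int\phi'\,dQ)^2}{\int\phi^2\,dQ}:\ \phi\in C_c^1,\ \int\phi^2\,dQ>0\Big\}.$$

The Fisher information $I(Q)$ is finite exactly when $Q$ has an absolutely continuous density $q$ with $\int q'^2/q<\infty$, and then it equals this integral (Huber and Ronchetti, 2009, Theorem 4.2). In that case $\eta(t)\le I(Q)t^2/4$.

The next two conditions are used only to evaluate lengths. The procedure does not know whether either holds.

**Assumption 3** (Scaling). The error is independent of $X$ and has a density $q$ on $[-1,1]$. For some $\kappa\ge1$, $\eta(s)\le\kappa(s/t)^{1/\kappa}\eta(t)$ whenever $0<s\le t\le1$.

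**Assumption 4** (Support boundary). For some $\gamma\in[0,2)$, $\kappa\ge1$ and $\zeta\in\Sigma(\kappa)$, the variable $e^+=e-\zeta(X)$ is nonnegative and

$$\kappa^{-1}s^\gamma\le\mathbb P(e^+\le s\mid X)\le\kappa s^\gamma,\qquad0<s\le1 .$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha,\beta,d,L,b,x_0$, and on $\kappa,\gamma$ when these occur in the hypotheses.

## 4. Asymptotic analysis

### 4.1. Coverage and baseline rates

**Theorem 4.1.** For every $P\in\mathcal P$ and every $\mu$,

$$P(f_0\in\mathcal R_\alpha)\ge1-\alpha,\qquad \operatorname{len}(\mathcal R_\alpha,P)\le Cr_{n_0}.$$

In particular, $\mathrm{CI}_\alpha$ is honest.

**Theorem 4.2.** Let $P\in\mathcal P_\circ$. Then $\operatorname{len}^*(P)\ge cr_n$. Every honest interval that uses only target data has $\operatorname{len}(\mathcal C,P)\ge cr_{n_0}$. So does every interval that remains honest when the two samples may have different error laws.

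Thus irregular errors do not shorten honest intervals without a source, and a source does not shorten them if its error law is also unrestricted.

**Remark 1.** Theorem 4.2 and Example 1 of Shang, Sang and Jin (2025) state the pooled rate for some $n_0=o(N)$, under conditions that allow standard normal errors. With such errors and $f_1$ fixed, the law of the source does not depend on $f_0$. Any estimator is then a randomized target-only estimator, and the lower bound of Stone (1982) excludes the pooled rate uniformly over a smoothness ball. In their proof, the first-stage target score is handled like the source scores. However, it enters with weight $N/n$, so in their notation its variance has order $(N/n)^2/(n_0h)$ instead of $1/(nh)$.

### 4.2. Optimal lengths

The first result needs no condition on the shape of the error law.

**Theorem 4.3** (When the source helps). Fix $P\in\mathcal P_\circ$ with $e$ independent of $X$ and of law $Q$. As $n_0\to\infty$ subject to (3.1),

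$$c\,I(Q)^{-\frac\beta{2\beta+d}}\le\liminf\frac{\operatorname{len}^*(P)}{r_{n_0}}\le\limsup\frac{\operatorname{len}(\mathrm{CI}_\alpha,P)}{r_{n_0}}\le C\,I(Q)^{-\frac\beta{2\beta+d}},$$

where $c,C$ do not depend on $Q$. Hence an honest interval of length $o(r_{n_0})$ at $P$ exists if and only if $I(Q)=\infty$.

Under Assumption 3, let $\rho_Q$ be the least $t\in(0,1]$ with $n_0t^{d/\beta}\eta(t)=1$.

**Theorem 4.4** (Optimality at each law). If $P\in\mathcal P_\circ$ satisfies Assumption 3, then

$$\operatorname{len}^*(P)\asymp r_n\vee\rho_Q .$$

If also $n_0\le n^{(\beta+2d)/(2\beta+d)}$, which is automatic when $\beta\le d$, then $\operatorname{len}(\mathrm{CI}_\alpha,P)\asymp\operatorname{len}^*(P)$.

For $0<\gamma\le2$, let $\mathcal P_\gamma$ consist of those $P\in\mathcal P$ whose error is independent of $X$, has a density on $[-1,1]$, and satisfies $\kappa^{-1}t^\gamma\le\eta(t)\le\kappa t^\gamma$ for $0<t\le1$.

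**Theorem 4.5** (Minimax length). If $\kappa$ is sufficiently large in terms of $\gamma$, then

$$\inf_{\mathcal C\text{ honest}}\ \sup_{P\in\mathcal P_\gamma}\operatorname{len}(\mathcal C,P)\asymp\max\Big\{r_n,\ n_0^{-\frac\beta{\gamma\beta+d}},\ \big(n_0\,n^{\frac{2-\gamma}{1+\gamma}}\big)^{-\frac\beta{2\beta+d}}\Big\},\tag{4.1}$$

and $\mathrm{CI}_\alpha$ attains this order. In particular, the pooled rate is attainable over $\mathcal P_\gamma$ if and only if

$$n_0\gtrsim n^{\vartheta},\qquad\vartheta=1-\frac{2-\gamma}{\max\{2+d/\beta,\ 1+\gamma\}} .\tag{4.2}$$

The three terms in (4.1) are the costs of estimating the source mean, aligning the samples, and learning the error law. The third can dominate only when $1+d/\beta<\gamma<2$. For such $\gamma$ and $n_0\asymp n^{(\gamma\beta+d)/(2\beta+d)}$, it exceeds the benchmark $r_n\vee\rho_Q$ by a power of $n$. Letting $\gamma\downarrow1+d/\beta$ shows that, for $\beta>d$, the exponent in the sample-size condition of Theorem 4.4 cannot be increased.

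**Theorem 4.6** (Heteroscedastic errors with a boundary). If $P\in\mathcal P$ satisfies Assumption 4, then

$$\operatorname{len}(\mathrm{CI}_\alpha,P)\le C\max\big\{r_n,\ n_0^{-\frac\beta{\gamma\beta+d}}\big\}.$$

For $\kappa$ sufficiently large in terms of $\gamma$, this is the minimax order for honest intervals over these distributions.

Every upper bound on $\operatorname{len}(\mathrm{CI}_\alpha,P)$ in Theorems 4.3–4.6 also holds for $\operatorname{len}(\mathcal R_\alpha,P)$, for every $\mu$. We prove optimality only for intervals.

### 4.3. Examples

**Example 1.** Let $d=1$, $\beta=2$ and $e=\sigma(X)(E-1)$. Here $E$ is an independent standard exponential variable, and $\sigma\le1$ is unknown, Hölder of order $2$ and bounded away from zero. Assumption 4 holds with $\gamma=1$. Honest target-only intervals have length of order at least $n_0^{-2/5}$, while ours achieves $\max\{n^{-2/5},n_0^{-2/3}\}$. In terms of rates, a source with an arbitrary mean is as valuable as additional target data up to $N\asymp n_0^{5/3}$. For $N\gg n_0^{5/4}$ the interval is shorter than the parametric order $n_0^{-1/2}$.

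**Example 2.** Suppose the errors are independent of $X$ and supported in $[-1,1]$, and that $\sqrt q$ is piecewise Lipschitz with finitely many pieces and at least one jump. Then $\eta(t)\asymp t$. The pooled rate holds when $n_0\gtrsim n^{(\beta+d)/(2\beta+d)}$, even if all jumps lie inside the support. For Gaussian, Laplace or logistic errors, Theorem 4.3 shows that no source size improves the rate.

## 5. Conclusions

Under a shared error law, a source with an arbitrary mean can shorten honest intervals polynomially. Fisher information decides whether a gain exists at a given independent error law, and (4.2) says when the pooled rate is reached over $\mathcal P_\gamma$. With a fixed number of sources satisfying our assumptions, the same rates follow by using the largest one.

The procedure optimizes over Hölder balls, and we make no claim of computational efficiency. Unknown covariate shift, the range $\beta\le d/2$, and the optimal diameter of global regions are not settled here.

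## 6. Proofs

Throughout, $(X,Y)$ denotes a source observation.

### 6.1. Preliminary results

**Lemma 6.1.** There are constants $A\ge5L$ and $A_1$ such that, for every level-$j$ cube $W$,

$$\mathbb P(\|\tilde f_j-f_1\|_W>u_j)\le C\frac{2^{j(2\beta+d)}}n,\qquad\mathbb E\|\tilde f_j-f_1\|_W^2\le C\Big(2^{-2j\beta}+\frac{2^{jd}}n\Big),$$

and $\mathbb P(\|\tilde f_{J_n}-f_1\|_\mu>A_1r_n)\le\alpha/2$.

*Proof.* Let $k=|\mathcal D_1|2^{-jd}$ and let $\mathbf p$ be the vector of basis polynomials, which is bounded on $W$. The normalized Gram matrix has expectation with eigenvalues in $[1/b,b]$, and its entries have variance at most $C/k$. So the fit is set to zero with probability at most $C/k$, and the error is then at most $L$.

Otherwise, since $f_1$ is within $C2^{-j\beta}$ of a polynomial on $W$, the normal equations give

$$\|\tilde f_j-f_1\|_W\le C'2^{-j\beta}+C\Big|k^{-1}\sum_{\mathcal D_1}1_W(X_i)\mathbf p(X_i)e_i\Big| .$$

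The last term has second moment at most $C/k$. Take $A=\max(5L,2C')$ and apply Chebyshev's inequality. The final claim follows from the second bound, Fubini's theorem and Markov's inequality. ∎

For a cube $W$ of level $j\ge1$, define

$$\mathcal S(W)=\{\Delta\in\Sigma(4L):\ u_j\le\|\Delta\|_W\le u_{j-1}\}.$$

After rescaling $W$ to the unit cube, $\Delta/u_j$ is bounded by $2^\beta$, and its derivatives of order $\underline\beta$ have Hölder constant at most one. By Taylor's theorem and the equivalence of norms on polynomials, it lies in a Hölder ball whose radius depends only on $\beta$ and $d$. This has two consequences.

**(S1)** There is an integer $\nu=\nu(\beta,d)$ such that each $\Delta\in\mathcal S(W)$ has constant sign and $|\Delta|\ge u_j/2$ on some cube $B\subset W$ of level $j+\nu$.

**(S2)** The $\varepsilon$-entropy of $\mathcal S(W)$ for $\|\cdot\|_W/u_j$ is at most $C\varepsilon^{-d/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

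Say that a probe $\psi$ has *strength* $\Lambda$ on $W$ if there are $a,v>0$ and $G=G(X,Y)$ with $k_ju_j^2a^2/v\ge\Lambda$ such that, almost surely on $\{X\in W\}$ and for $z,z'\in[-u_{j-1},u_{j-1}]$:

- $z\mapsto\mathbb E[\psi(X,Y+z)\mid X]-az$ is nondecreasing;
- $|\psi(X,Y+z)|\le G$ and $|\psi(X,Y+z)-\psi(X,Y+z')|\le G|z-z'|/u_j$;
- $\mathbb E[G^2\mid X]\le v$ and $G^2\le k_jv$.

The training data are held fixed in this definition. If $G\le\bar G$ and $\mathbb E[G^2\mid X]\le v_0$, one may take $v=v_0\vee(\bar G^2/k_j)$.

For the clipped probe, $\mathbb P(|e|<2\mid X)\ge1/2$ allows $a=1/2$ and $G=L+A+2$. Hence, under every $P\in\mathcal P$,

$$\text{the clipped probe has strength }\ c\,k_ju_j^2\,(1\wedge k_ju_j^2).\tag{6.1}$$

**Lemma 6.2.** Let $\psi_j$ have strength $\Lambda$ on $W$, and compute the statistics from two source blocks. For any $p\ge1$, with probability at least $1-C_p\Lambda^{-p}$, every $\Delta\in\mathcal S(W)$ satisfies $\max_{B\subset W}S_{j,B}(\Delta)^2\ge c\sqrt\Lambda$.

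*Proof.* Rescale the probe so that $v=1$, and write $k=k_j$. Let $V$ be the sum of $1_W(X)G^2$ over both blocks. Its summands lie in $[0,k]$ and $\mathbb EV\le2bk$, so $\mathbb E\exp(V/k)\le C$. Also $\sum_iD_i^2\le2V$ for all $B$ and $\Delta$. Put

$$U=\max_B\sup_{\Delta\in\mathcal S(W)}\Big|\sum_i(D_i-\mathbb ED_i)\Big|.$$

Given the data, the process $\Delta\mapsto\sum_i\omega_iD_i$ has sub-Gaussian increments for the metric $\sqrt V\|\cdot\|_W/u_j$. At each $\Delta$ it has variance proxy at most $2V$. Since $\beta>d/2$, the entropy integral from (S2) converges. Symmetrization and chaining (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Theorem 2.2.4) give

$$\mathbb EU^{2p}\le C_p\mathbb EV^p\le C_p'k^p.$$

For the cube $B$ supplied by (S1),

$$\Big|\sum_i\mathbb ED_i\Big|\ge n_0b^{-1}2^{-(j+\nu)d}\,au_j/2\ge c'\sqrt{k\Lambda}.$$

Outside an event of probability $C_p\Lambda^{-p}$, we have $U\le c'\sqrt{k\Lambda}/2$ and $V\le k\sqrt\Lambda$. Then $S_{j,B}^2\ge c'^2\sqrt\Lambda/8$. ∎

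For $t\in[r_n,1]$, let $J=J(t)=\lfloor\beta^{-1}\log_2(1/t)\rfloor\le J_n$. For $j\le J$ we have

$$u_j\ge At,\qquad u_J\le2^\beta At,\qquad k_j\ge2^{(J-j)d}n_0t^{d/\beta},\tag{6.2}$$

and, by Lemma 6.1,

$$\mathbb P(\|\tilde f_j-f_1\|_W>u_j)\le C2^{-(2\beta+d)(J-j)}.\tag{6.3}$$

**Proposition 6.3.** Let $\Psi_0$ be a candidate plan with nonrandom parameters and depth $J=J(t)$. Let $\mathcal E$ be an event determined by the training data, with $\mathbb P(\mathcal E)\ge1-\alpha/8$. Suppose that for all $1\le j\le J$ and all level-$j$ cubes $W$,

$$\mathbb P\big(\mathcal E\cap\{\psi_j\text{ does not have strength }c_12^{(J-j)d}\text{ on }W\}\big)\le C_12^{-(2\beta+d)(J-j)}.$$

Then $\operatorname{len}(\mathcal R_\alpha,P)\le Ct$, where $C$ depends additionally only on $c_1,C_1$.

*Proof.* We first bound $\varrho(\Psi_0)$. Let $\Omega_j(x)$ be the event that the conclusion of Lemma 6.2 fails on $W_j(x)$ for $\Lambda=c_12^{(J-j)d}$. Taking $p=(2\beta+d)/d$ gives

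$$\mathbb P(\mathcal E\cap\Omega_j(x))\le C2^{-(2\beta+d)(J-j)}.$$

Let $\Delta\in\Sigma(4L)$ and $|\Delta(x)|\ge u_J$. Take the least $j$ with $\|\Delta\|_{W_j(x)}\ge u_j$. Since $u_0>4L$, we have $1\le j\le J$. By minimality, $\Delta\in\mathcal S(W_j(x))$ and $|\Delta(x)|\le u_{j-1}$. Off $\Omega_j(x)$,

$$T_x(\Delta)\ge2^{j-J-1-\nu d}\exp\big(c2^{(J-j)d/2}\big)\ge c'(u_{j-1}/u_J)^2.$$

Therefore, for all $\Delta\in\Sigma(4L)$ and all $x$,

$$\Delta(x)^2\le Cu_J^2\{1+T_x(\Delta)\}+\sum_{j=1}^Ju_{j-1}^2\,1_{\Omega_j(x)} .$$

The last sum does not depend on $\Delta$. Integrating over $\mu$ and using $T(\Delta)\le3/\alpha$ yields

$$\mathbb E[\varrho(\Psi_0)^21_{\mathcal E}]\le Cu_J^2\Big(1+\sum_{j\le J}2^{-d(J-j)}\Big)\le Ct^2 .$$

By Markov's inequality there is $C'$ such that, with probability at least $1-\alpha/4$ over the training data, the conditional probability of $\varrho(\Psi_0)>C't$ is at most $\alpha/8$.

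We next consider the selection step. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of the $R$ values of a plan deviates from the true conditional one by more than $\alpha/8$ with probability at most $2\exp(-R\alpha^2/32)$. By (3.1) and a union bound, with probability at least $1-\alpha/8$ this happens for no plan.

On these two events, the empirical quantile of $\Psi_0$ is at most $C't$, and hence so is that of $\hat\Psi$. On a fresh pair of blocks, $\varrho(\hat\Psi)>C't$ then has conditional probability at most $3\alpha/8$.

Finally, the calibrated target sample $(X_i^{(0)},Y_i^{(0)}-\delta_*(X_i^{(0)}))$ and the unused block form such a fresh pair. A normalized Rademacher sum $S$ satisfies $\mathbb E\exp(S^2/4)\le\sqrt2$. Thus $\mathbb E_\omega T^\omega\le\sqrt2$ and $\hat c(\delta)\le3/\alpha$. Consequently every $\delta\in\mathcal A$ has $\|\delta-\delta_*\|_\mu\le\varrho(\hat\Psi)$, computed on this pair. So $|\mathcal R_\alpha|\le2A_1r_n+2C't$ with probability at least $1-3\alpha/4$. ∎

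Since $|\mathcal R_\alpha|\le2L$ and $t\ge r_n$, the upper bounds are trivial when $n$ is bounded. We may therefore assume that any constant $K$ chosen below is at most $n$.

For the lower bounds, fix a smooth $\chi$ with $\chi(0)=1$, $|\chi|\le1$, $\int\chi=0$, and support in the ball of radius $\operatorname{dist}(x_0,\partial\mathcal X)$ about zero. For $t,\varepsilon\in(0,1]$, put

$$g(x)=c_2h^\beta\chi\big((x-x_0)/h\big),\qquad h=\varepsilon t^{1/\beta},\tag{6.4}$$

where $c_2\le1/2$ is small enough that $g\in\Sigma(L/2)$.

We use the following *two-point argument*. Suppose two laws of the data are within $1/8$ in total variation, and that they are members of $\mathcal P$, or mixtures of members, with target means $f_0$ and $f_0+g$ respectively. Under the first law, an honest interval contains both values at $x_0$ with probability at least $1-2\alpha-1/8>\alpha$. Hence $\operatorname{len}(\mathcal C,P)\ge c_2\varepsilon^\beta t$ for the first law, or for one of its components. Recall that total variation is at most $H$.

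**Lemma 6.4.** Let $P\in\mathcal P_\circ$ have errors independent of $X$. If $t\le1$ and $n_0t^{d/\beta}\sup_{|s|\le t}\eta(s)\le C_2$, then $\operatorname{len}^*(P)\ge ct$, with $c$ depending on $C_2$.

*Proof.* Replace $f_0$ by $f_0+g$ and change nothing else. The squared Hellinger distance between the laws of the data is at most $n_0\mathbb E\eta(g(X))\le CC_2\varepsilon^d$. Choose $\varepsilon$ small. ∎

### 6.2. Proofs of Theorems 4.1–4.3

*Proof of Theorem 4.1.* Condition on the training data and the blocks used in Step 1, which fixes $\hat\Psi$. At $\delta=\delta_*$, the calibrated target observations and the unused block are i.i.d. Exchanging the $i$th members of the two samples changes the sign of $D_i$ for all $j$ and $B$ simultaneously. Given the unordered pairs, $T(\delta_*)$ therefore has exactly its bootstrap distribution. Thus $\mathbb P(\delta_*\notin\mathcal A)\le\alpha/2$, and Lemma 6.1 gives the coverage claim. This argument applies to any probes constructed from the training data.

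For the length, take $t=r_{n_0}$ and $j_0=J$. By (6.2), $k_ju_j^2\ge A^22^{(J-j)d}$. Apply (6.1) and Proposition 6.3. ∎

*Proof of Theorem 4.2.* Let $Q_x$ be the conditional law of $e$. In both samples, replace the conditional law of $Y-f_m(X)$ by the mixture that gives weight $1-g(x)^2$ to $Q_x$ and weight $g(x)^2$ to the point $1/g(x)$. Make no change where $g=0$. The mixture has mean $g(x)$ and second moment at most two. The new distribution lies in $\mathcal P$, with mean functions $f_m+g$.

The total variation distance per observation is at most $\mathbb Eg(X)^2\le C\varepsilon^{2\beta+d}t^{2+d/\beta}$. Take $t=r_n$ for the first claim and $t=r_{n_0}$ for the second. For the third, take $t=r_{n_0}$ and perturb only the target. ∎

*Proof of Theorem 4.3.* The Cramér–Rao inequality gives $I(Q)\ge1$. If $I(Q)<\infty$, the lower bound is Lemma 6.4 with $t=(n_0I(Q))^{-\beta/(2\beta+d)}$. Otherwise it is trivial.

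For the upper bound, fix $0<I'<I(Q)$ and let $t=(n_0I')^{-\beta/(2\beta+d)}$. By (3.1), $t\in[r_n,1]$ eventually. Also $k_J\to\infty$. Choose $\phi=\phi_i$ with

$$a_0=\mathbb E\phi'(e)>0,\qquad v_0=\mathbb E\phi(e)^2>0,\qquad a_0^2/v_0\ge I'.$$

Choose $j_0$, independent of $n_0$, so large that two properties hold for $j>j_0$. First, $\mathbb E\phi'(e+z)\ge a_0/2$ for $|z|\le2u_{j-1}$. Second, $G=|\phi(e)|+2u_{j-1}\|\phi'\|_\infty$ satisfies $\mathbb EG^2\le2v_0$.

Use family (a). Since $G$ is bounded and $k_J\to\infty$, we may eventually take $v=2v_0$. For $j>j_0$, on $\{\|\tilde f_j-f_1\|_W\le u_j\}$, the probe then has strength

$$k_ju_j^2I'/8\ge A^22^{(J-j)d}/8.$$

For $j\le j_0$, we have $k_ju_j^2\ge2^{(J-j)d}k_Ju_{j_0}^2$, so (6.1) eventually gives the same strength. By (6.3), Proposition 6.3 applies with constants independent of $Q$ and $I'$. Let $I'\uparrow I(Q)$. ∎

### 6.3. Proof of Theorem 4.4

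The function $\sqrt\eta$ is even and subadditive. Under Assumption 3, dividing a shift into pieces of size at most $w$ gives

$$\eta(z)\le4\kappa\,(1\vee z^2/w^2)\,\eta(w),\qquad z\in\mathbb R,\quad 0<w\le1.\tag{6.5}$$

Moreover, $\eta$ is continuous and $\eta(1)\ge\eta(2)/4=1/2$, so $\rho_Q$ exists.

**Proposition 6.5.** Let $P\in\mathcal P$ satisfy Assumption 3. Suppose that $r_n\le t\le w\le1$ and

$$nw\,\eta(w)\ge c_3,\qquad n_0t^{2+d/\beta}\,\eta(w)/w^2\ge c_3.\tag{6.6}$$

Then $\operatorname{len}(\mathcal R_\alpha,P)\le Ct$, with $C$ depending on $c_3$.

*Proof.* Round $w$ up to a power of two, which only changes $c_3$. A subscript $z$ on a density denotes its shift by $z$.

*Step 1: the histogram.* Given $\mathcal D_1$, the residuals have density $q^*=\mathbb E[q_Z\mid\mathcal D_1]$, where $Z=(f_1-\tilde f_{J_n})(X)$. We have $|Z|\le2L$ and $\mathbb EZ^2\le Cr_n^2\le Cw^2$. Let $M$ denote averaging over bins. Since $M$ contracts $H$,

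$$H(\hat q,q)\le H(\hat q,Mq^*)+H(q^*,q)+H(Mq,q).$$

At most $C/w$ bins have positive mass, and each contributes at most $1/|\mathcal D_2|$ to $\mathbb EH^2(\hat q,Mq^*)$. Convexity of the squared Hellinger distance and (6.5) give

$$\mathbb EH^2(q^*,q)\le\mathbb E\eta(Z)\le C\eta(w),\qquad H^2(Mq,q)\le\frac1w\int_{-w}^w\eta(z)\,dz\le C\eta(w).$$

By the first condition in (6.6), the event $\mathcal E=\{H^2(\hat q,q)\le C_3\eta(w)\}$ has probability at least $1-\alpha/8$ for a suitable $C_3$.

*Step 2: the slope.* Use family (b), with $j_0$ equal to the number of levels $1\le j\le J$ for which $Kw_j>1$. Fix $j>j_0$, and write $s=Kw_j$ and $\theta^2=\eta(s)$. On $\mathcal E$, for $|z|\le3w_j$,

$$H^2(\hat q,q_z)\le C\eta(w_j)\le C\kappa K^{-1/\kappa}\theta^2,$$

where $C$ does not depend on $K$. Fix $K$ so large that $H(\hat q,q_z)\le\theta/20$. Then $0.9\,\theta\le H(\hat q,\hat q_s)\le1.1\,\theta$. The quantity

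$$\hat d=\int\phi\,(\hat q_s-\hat q)=\int\phi^2(\hat q_s+\hat q)$$

lies between $H^2(\hat q,\hat q_s)$ and twice that value. Hence $0.81\,\theta^2\le\hat d\le2.42\,\theta^2$. Since $|\phi|\le1$, the Cauchy–Schwarz inequality gives

$$\Big|\int\phi\,(q_z-\hat q)\Big|\le H(q_z,\hat q)\big\{2\hat d^{1/2}+H(q_z,\hat q)\big\}\le0.16\,\theta^2 .$$

The same bound holds for $q_{z+s}-\hat q_s$. Thus

$$\mathbb E\phi(e+z+s)-\mathbb E\phi(e+z)\ge\theta^2/3,\qquad|z|\le3w_j.$$

Because

$$\Phi'(y)=\frac1{sw_j}\int_0^{w_j}\{\phi(y+s+z')-\phi(y+z')\}\,dz',$$

we obtain $\mathbb E\Phi'(e+z)\ge a:=\theta^2/(3s)$ for $|z|\le2w_j$.

*Step 3: the envelope.* Let

$$G=\frac2{w_j}\int_{-2w_j}^{s+3w_j}|\phi(e+z)|\,dz\le2(K+5).$$

For $|z|\le2w_j$, we have $|\Phi(e+z)|\le G$ and $|\Phi'(e+z)|\le G/s\le G/u_j$. For $|z|\le4s$, (6.5) gives

$$\|\phi\sqrt{q_z}\|_2\le\hat d^{1/2}+H(\hat q,q)+\sqrt{\eta(z)}\le C\theta.$$

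So $\mathbb EG^2\le C\theta^2$ by Jensen's inequality.

*Step 4: the strength.* On $\mathcal E\cap\{\|\tilde f_j-f_1\|_W\le u_j\}$, the pilot error and a shift of size at most $u_{j-1}$ add up to at most $2w_j$. By Steps 2 and 3, the probe has strength $c\,\Gamma_j(1\wedge\Gamma_j)$, where

$$\Gamma_j=k_ju_j^2\theta^2/s^2\le k_j\theta^2.$$

Now $u_j/w_j=\min(u_j/w,2^{-\beta})\ge ct/w$ and $\theta^2\ge\eta(w)/\kappa$. By (6.2) and the second condition in (6.6), $\Gamma_j\ge c2^{(J-j)d}$.

For $j\le j_0$, we have $u_j\ge u_j/(Kw_j)\ge ct/w$. Since $\eta(w)\le2$, it follows that $k_ju_j^2\ge c2^{(J-j)d}$, and (6.1) applies. Conclude by (6.3) and Proposition 6.3. ∎

*Proof of Theorem 4.4.* The lower bound follows from Theorem 4.2 and Lemma 6.4.

For the upper bound, take $t=w=r_n\vee\rho_Q$. Then $n_0t^{d/\beta}\eta(t)\ge1/\kappa$, which is the second condition in (6.6). The first condition was used only to estimate $q$. Running the procedure with the fixed density $q$ in place of $\hat q$ gives an interval that is still honest over $\mathcal P$ and has length at most $Ct$ at $P$. Hence $\operatorname{len}^*(P)\le Ct$.

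For $\mathrm{CI}_\alpha$ itself, the first condition follows from the second if $nt\ge n_0t^{d/\beta}$. This is immediate when $\beta\le d$. When $\beta>d$, it follows from

$$nt^{1-d/\beta}\ge nr_n^{1-d/\beta}=n^{(\beta+2d)/(2\beta+d)}\ge n_0.\qquad∎$$

### 6.4. Proof of Theorem 4.5

*Upper bound.* Members of $\mathcal P_\gamma$ satisfy Assumption 3 with constant $\max(\kappa^2,1/\gamma)$. Let $t$ be the right side of (4.1) and put $w=t\vee n^{-1/(1+\gamma)}$. Then $nw^{1+\gamma}\ge1$ and $n_0t^{2+d/\beta}w^{\gamma-2}\ge1$. Apply Proposition 6.5.

*The first two lower bounds.* These follow from Theorem 4.2 and Lemma 6.4, with $f_0=f_1=0$, once we exhibit an admissible error law. For $\gamma=2$, take

$$q_\circ(y)=\cos^2(\pi y/2)\,1\{|y|\le1\}.$$

For $\gamma<2$, center the $\mathrm{Beta}(\gamma,3)$ law $Q$. Before centering,

$$cs^\gamma\le Q[0,s]\le\eta(s)\le2Q[0,2s]+s^2\int_s^1\{(\sqrt q)'\}^2\le Cs^\gamma .$$

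If $\gamma=2$, the third term in (4.1) equals the second. If $\gamma\le1$, let $t$ be the larger of the first two terms. Then $t\ge n^{-1/(1+\gamma)}$, so

$$n_0t^{2+d/\beta}n^{(2-\gamma)/(1+\gamma)}\ge n_0t^{\gamma+d/\beta}\ge1,$$

and the third term is at most $t$. It remains to prove the third lower bound for $1<\gamma<2$.

*A family of error laws.* Let $a_l=c_4l^{-(1+\gamma)/2}$, with $c_4>0$ chosen so that $\sum_{l\ge1}a_l\le1/2$. For a sequence of signs $\xi$, put

$$\lambda_\xi(y)=\sum_{l\ge1}\xi_la_l\cos(2\pi ly),\qquad q^\xi=q_\circ(1+\lambda_\xi).$$

Since $q_\circ(y)+q_\circ(y-1)=1$ on $[0,1]$, integrating a 1-periodic function against $q_\circ$ gives its integral over $[0,1]$. Thus $q^\xi$ is an even probability density. Moreover,

$$\int_0^1\{\lambda_\xi(y-s)-\lambda_\xi(y)\}^2dy=2\sum_la_l^2\sin^2(\pi ls)\asymp s^\gamma,\qquad0<s\le1/4 .$$

As $\sqrt{q_\circ}$ is Lipschitz and $|\lambda_\xi|\le1/2$, this gives $\eta(s)\le Cs^\gamma$. Reduction modulo one contracts $H$ and maps $q^\xi$ to $1+\lambda_\xi$, which gives $\eta(s)\ge cs^\gamma$. For $s\in[1/4,1]$, we have $2\ge\eta(s)\ge\eta(8s)/64=1/32$. So every $q^\xi$ is admissible when $\kappa$ is large.

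*Reduction to a predictive density.* Take $X$ uniform and $f_1=0$, and let the signs be independent and uniform. Compare the two mixtures with $f_0=0$ and $f_0=g$, for $g$ as in (6.4). The $n$ errors have joint density $p(\mathbf e)=\mathbb E_\xi\prod_iq^\xi(e_i)$. The squared Hellinger distance between the mixtures is

$$\mathbb E_XH^2\big(p,\ p(\cdot-\mathbf g)\big),$$

where $\mathbf g$ has entries $g(X_i)$ at target observations and zero elsewhere.

It suffices to bound this quantity uniformly over finite truncations of the series, because the truncated densities converge uniformly. After truncation, $\sqrt p$ is Lipschitz with compact support. The target entries of $\mathbf g$ are independent and have mean zero, because $\int g=0$. Using also the symmetry of $p$,

$$\mathbb E_XH^2\big(p,p(\cdot-\mathbf g)\big)\le\mathbb E_X\int(\mathbf g\cdot\nabla\sqrt p)^2=n_0\Big(\int g^2\Big)\int(\partial_1\sqrt p)^2.\tag{6.7}$$

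The conditional density of $e_1$ given $e_2,\dots,e_n$ is $\bar q=q_\circ(1+\lambda_{\bar\xi})$, where $\bar\xi_l=\mathbb E[\xi_l\mid e_2,\dots,e_n]$. Therefore

$$\int(\partial_1\sqrt p)^2=\mathbb E\int\{(\sqrt{\bar q})'\}^2\le C+\mathbb E\int q_\circ(\lambda_{\bar\xi}')^2=C+2\pi^2\sum_ll^2a_l^2\,\mathbb E\bar\xi_l^2 .$$

*Information about each sign.* Let $p_\pm$ be the densities of $(e_2,\dots,e_n)$ given $\xi_l=\pm1$. Changing only $\xi_l$ moves $q^\xi$ by at most $a_l^2$ in squared Hellinger distance. By convexity and subadditivity over products,

$$\mathbb E\bar\xi_l^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-)\le na_l^2.$$

Splitting the sum at $l=n^{1/(1+\gamma)}$ gives

$$\int(\partial_1\sqrt p)^2\le C+C\sum_ll^{1-\gamma}\min(1,nl^{-1-\gamma})\le Cn^{(2-\gamma)/(1+\gamma)}.$$

With $t$ equal to the third term of (4.1), the right side of (6.7) is at most $C\varepsilon^{2\beta+d}$. The two-point argument proves (4.1). Comparing its last two terms with $r_n$ gives (4.2). ∎

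### 6.5. Proof of Theorem 4.6

Let $t=r_n\vee n_0^{-\beta/(\gamma\beta+d)}$. By (6.2), $k_ju_j^\gamma\ge c2^{(J-j)d}$. The bounds in Assumption 4 extend to any bounded range of $s$ after changing the constants. Write $F=f_1+\zeta$, so that $Y=F(X)+e^+$.

We first control $\hat F_j$ on a level-$j$ cube $W$. A polynomial $\varphi$ with $\int_W\varphi\ge0$ has $\int_W|\varphi|\le2\int_W\varphi_+$. By equivalence of norms, $\sup_W\varphi\ge c\|\varphi\|_W$, and the Lipschitz constant of $\varphi$ is at most $C2^j\|\varphi\|_W$. Hence there is $\nu'=\nu'(\beta,d)$ such that $\varphi\ge c\|\varphi\|_W/2$ on some subcube of level $j+\nu'$.

Suppose that each such subcube contains a point of $\mathcal D_2$ with $e^+\le u_j$. This fails with probability at most

$$C\exp(-ck_ju_j^\gamma)\le C2^{-(2\beta+d)(J-j)}.$$

Choose a polynomial $F^*$ with $F-Cu_j\le F^*\le F$ on $W$. It lies on or below all the data points. Let $F'$ be any other such feasible polynomial with at least the same integral. Then $\varphi=F'-F^*$ has nonnegative integral and is at most $Cu_j$ at a point of every subcube. Thus $\|\varphi\|_W\le Cu_j$. By compactness a maximizer exists, and $\|\hat F_j-F\|_W\le C_4u_j$.

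Use family (c) with $j_0=0$ and a constant $K\ge4(C_4+2^\beta)$, and put $s=Ku_j$. On the event above, for $|z|\le u_{j-1}$, the variable $Y+z-\hat F_j(X)$ is within $s/4$ of $e^+$. The probe is nondecreasing in $z$. It has slope $1/s$ when $e^+\le s/2$, and it vanishes when $e^+>2s$. We may therefore take

$$a=cu_j^{\gamma-1},\qquad G=2\cdot1\{e^+\le2s\},\qquad\mathbb E[G^2\mid X]\le Cu_j^\gamma.$$

The strength is $c\,k_ju_j^\gamma(1\wedge k_ju_j^\gamma)\ge c'2^{(J-j)d}$. Proposition 6.3 gives the upper bound.

For the lower bound, apply Theorem 4.2 and Lemma 6.4 with $f_0=f_1=0$. Use independent centered $\mathrm{Beta}(\gamma,3)$ errors when $\gamma>0$, and independent uniform signs when $\gamma=0$. These laws satisfy Assumption 4 for large $\kappa$ and have $\eta(s)\le Cs^\gamma$. ∎

## References

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 425–517.

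Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* 2, 63–74.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Chen, S., Li, S., Zhang, B. and Ye, T. (2025). Minimax rates and adaptivity in combining experimental and observational data. *J. Causal Inference* 13.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Dümbgen, L. and Johns, R. B. (2004). Confidence bands for isotonic median curves using sign tests. *J. Comput. Graph. Statist.* 13, 519–533.

Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15, 614–633.

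Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*, 2nd ed. Wiley.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42, 1970–2002.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Lehmann, E. L. (1963). Nonparametric confidence intervals for a shift parameter. *Ann. Math. Statist.* 34, 1507–1512.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.

Saha, R., Das, P. and Laha, N. (2023). Revisiting the two-sample location shift model with a log-concavity assumption. arXiv:2311.18277.

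Shang, Z., Sang, P. and Jin, C. (2025). Bootstrap nonparametric inference under data integration. arXiv:2501.01610, January 2025 version.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
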